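# Doubly Exponential Bounds on Lag Coefficients in Dynamic Panel Logit Models with Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the moment inequalities of Dobronyi, Gu, Kim and Russell identify when no moment equalities are available. We study a fixed effects logit model with infinitely many lags and no covariates, conditional on one initial history. The lag coefficients are free apart from a geometric envelope. Suppose that the true coefficients are of exact geometric order, and that the fixed effect has a density bounded below on some interval. We show that $T$ periods then determine each of the first $T-1$ coefficients to within $C\exp(-e^{\kappa T})$. The doubly exponential form cannot be improved. For an aperiodic initial history and almost every such coefficient sequence, there are no moment equalities at any $T$, and the identified set contains a cube of side $\exp(-CT2^T)$. In the two-parameter habit stock model with decay rate below one half and an aperiodic initial history, we find the exact exponent: $\log_2\log(1/\text{diameter})=T+O(\sqrt T)$.

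## 1 Introduction

Habits rarely disappear after a fixed number of periods. Models of state dependence have long allowed the whole choice history to matter with declining weights, as in Heckman (1981) and the brand loyalty model of Guadagni and Little (1983). The fixed effects literature has instead worked with $p$ lags, since its general moment equalities require $T\ge p+2$ periods (Honoré and Weidner (2020), Dano (2023)).

Dobronyi, Gu, Kim and Russell (2021, DGKR hereafter) do not need this restriction. They write the choice probabilities as $\mathbf p=\mathbf G\mathbf r$, where $\mathbf r$ is a vector of generalized moments of the fixed effect. The left null space of $\mathbf G$ gives the moment equalities, and positive semidefiniteness of two Hankel matrices built from $\mathbf r$ gives the remaining restrictions. When $T\le p+1$, the matrix $\mathbf G$ is square with $2^T$ rows. If it is nonsingular, only the inequalities are left.

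In this paper we ask how informative those inequalities are, and find that they come very close to delivering point identification. We consider a model without covariates in which every lag has its own coefficient, subject only to a geometric envelope. If the true coefficients are of exact geometric order and the fixed effect has a density bounded below on an interval, the bounds on all $T-1$ in-sample coefficients have width at most $C\exp(-e^{\kappa T})$. This includes the last coefficient, which links only the first and final periods. Yet with an aperiodic initial history, generically none of these coefficients is point-identified at any $T$. For the habit stock model with decay rate below one half, we show that each additional period doubles the number of identified digits, to leading exponential order.

Very small identified sets have been found numerically in other panel models by Honoré and Tamer (2006) and Botosaru, Loh and Muris (2024), and Dhaene and Weidner (2023) study the associated approximate moment conditions. The closest theoretical rates that we know concern average effects and are exponential in $T$. They include the bounds in Chernozhukov, Fernández-Val, Hahn and Newey (2013) and Davezies, D'Haultfœuille and Laage (2021), and the bias of the estimator in Beyhum, Dhaene, Pakel and Weidner (2026). Our rates are doubly exponential and concern a growing number of structural parameters.

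Several ingredients of the proofs come from earlier work. Our recursion for choice probabilities is the one behind the moment functions of Kitazawa (2022) and Dano (2023), and rests on the odds identity of Rasch (1960). The link between linearly independent likelihoods and nonidentification appears in Chamberlain (2010) and Bonhomme, Dano and Graham (2023). Lemma S.2 is a discrete version of Markov-type inequalities on Cantor sets (see Białas and Volberg (1993)), which we prove directly.

Section 2 introduces the model and works through an example. Section 3 presents the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Main Assumptions

Consider the model
$$Y_t=1\Big\{\alpha+\sum_{k\ge1}\beta_kY_{t-k}\ge\epsilon_t\Big\},\qquad t=1,\dots,T,$$
where the shocks are i.i.d. standard logistic, with distribution function $\Lambda$, and are independent of $\alpha$ and the initial history. We condition throughout on one binary initial history $(y_0,y_{-1},\dots)$, and $Q$ denotes the conditional distribution of $\alpha$. Time-invariant covariates can be added to the conditioning set.

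A *history* $h$ is a binary word $(y_1,\dots,y_{|h|})$, and juxtaposition denotes concatenation. Let $z_h=\sum_{k\ge1}\beta_ky_{|h|+1-k}$ be the index after $h$, and let $f(h\mid\alpha)$ be the probability of $h$ given $\alpha$. A superscript $0$ marks true values. The observed probabilities are $p(h)=\int f^0(h\mid\alpha)\,dQ^0$ for $|h|\le T$. We say that $(\beta,Q)$ *rationalizes* the data if $\int f(h\mid\alpha)\,dQ=p(h)$ for all such $h$.

**Assumption 2.1.** There are constants $0<a<b$ and $0<\delta<\bar\delta<1$ such that:

1. the parameter space is $\Theta=\{\beta:|\beta_k|\le b\bar\delta^k\text{ for all }k\}$;
2. $a\delta^k\le|\beta_k^0|\le b\delta^k$ for all $k$;
3. $Q^0$ dominates a positive multiple of Lebesgue measure on some interval.

Part 1 imposes no functional form or sign pattern on the coefficients. Parts 2 and 3 restrict only the true model. The identified set is
$$\Theta_T=\{\beta\in\Theta:(\beta,Q)\text{ rationalizes the data for some probability measure }Q\}.$$

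### 2.2 An Example of the Methodology: A Constant Initial History

Suppose that the initial history consists of zeros. Then $z_\emptyset=0$ and $z_{0w}=z_w$ for every word $w$, so $f(0w\mid\alpha)=(1-\Lambda(\alpha))f(w\mid\alpha)$. The logistic distribution satisfies
$$(1-\Lambda(\alpha+z))\Lambda(\alpha+\zeta)=e^{\zeta-z}\Lambda(\alpha+z)(1-\Lambda(\alpha+\zeta)).\tag{2.1}$$
It follows that $p(0w1)=e^{z_w}\,(p(w0)-p(0w0))$. Taking $w=10^{k-1}$ gives
$$\beta_k=\log\frac{p(0w1)}{p(w0)-p(0w0)},\qquad k\le T-2.\tag{2.2}$$
With one lag and $k=1$, this reduces to the formula of Chamberlain (1985).

Formula (2.2) works because different histories share the same index. With a typical initial history, no two do. One can still wait for a run of $L$ zeros, after which (2.2) holds up to an error of order $\bar\delta^L$. This gives an exponential bound.

The improvement comes from the requirement that $Q$ be a probability measure, which is what the Hankel inequalities express. It makes $\zeta\mapsto\int\Lambda(\alpha+\zeta)\,dQ$ a bounded analytic function on a strip. Two observationally equivalent models must nearly agree on such functions at exponentially many indices. As a result, their errors in (2.2) nearly cancel, and the remainder is proportional to the distance between the two models.

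## 3 General Results

### 3.1 Identification

The following is our main result.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and fix any initial history. There are constants $C,\kappa>0$ such that, for all $T\ge2$,*
$$\sup_{\beta\in\Theta_T}\ \max_{1\le k\le T-1}|\beta_k-\beta_k^0|\le C\exp(-e^{\kappa T}).$$

The constants depend on the true model and on the envelope. We have not optimized them, so the theorem describes a rate and is not a numerical bound for very short panels. Lags $k\ge T$ multiply only the initial history, and we make no claim about them.

**Remark 3.1.** The proof uses the initial history only through the fact that its contribution to the index in period $t$ is nonrandom and $O(\bar\delta^t)$. The theorem therefore continues to hold if the initial history is unknown but common to the individuals in the sample.

### 3.2 Connections with Functional Differencing

There are $2^T-1$ histories with $|h|\le T-1$. Let $\gamma_T$ be the smallest distance between the true indices of two of them.

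**Proposition 3.1.** *Suppose that the indices are uniformly bounded and $T\ge 2$.*

1. *If the indices $(z_h)_{|h|\le T-1}$ are distinct at $\beta$, then the $2^T$ likelihood functions are linearly independent. Hence $\mathbf G$ is nonsingular, and functional differencing gives no nonzero moment function at $\beta$.*
2. *Suppose Assumption 2.1(3) holds and $\gamma_T>0$. There is a constant $C$, not depending on $T$, such that $\beta$ rationalizes the data with some $Q$ whenever $\max_{|h|\le T-1}|z_h-z_h^0|\le(\gamma_T/C)^{2^T}$.*

Call the initial history *aperiodic* if there is an $\ell$ such that, for every $s\ge1$, we have $y_{-i}\ne y_{-i-s}$ for some $0\le i<\ell s$. Suppose that the initial history is generated by a process whose conditional choice probabilities lie in $[c,1-c]$. The condition then fails for a given $\ell$ with probability at most $\sum_{s\ge1}(1-c)^{\ell s}$, so the history is aperiodic almost surely.

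**Theorem 3.2.** *Suppose Assumption 2.1(1) and (3) hold and the initial history is aperiodic. Let $\beta_k^0=\delta^kU_k$. For almost every sequence $(U_k)$ under the product of uniform distributions on $[a,b]$, there is a constant $C$ such that, for every $T\ge2$:*

1. *$\mathbf G$ is nonsingular at $\beta^0$;*
2. *$\Theta_T$ contains every $\beta$ with $\beta_k=\beta_k^0$ for $k\ge T$ and $\max_{k<T}|\beta_k-\beta_k^0|\le\exp(-CT2^T)$.*

In this setting, the sharp bounds on each of $\beta_1,\dots,\beta_{T-1}$ have positive width between $\exp(-CT2^T)$ and $C\exp(-e^{\kappa T})$. All local identifying information comes from the Hankel inequalities.

### 3.3 The Habit Stock Model

Now suppose that $\beta_k=\lambda\delta^{k-1}$, where $\theta=(\lambda,\delta)$ is unknown and ranges over a compact subset of $\mathbb R\times[0,1)$. Let $\Theta_T^H$ be the identified set for $\theta$. A separate argument determines the exponent.

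**Theorem 3.3.** *Suppose that $\lambda_0\neq0$ and $0<\delta_0<1/2$. For any $Q^0$ and any initial history, there is a constant $C$ such that, for all $T$,*
$$\operatorname{diam}\Theta_T^H\le C\exp\big(-2^{T-C\sqrt T}\big).$$
*Suppose also that $\theta_0$ is interior, Assumption 2.1(3) holds, and the initial history is aperiodic. Then $\Theta_T^H$ contains a ball of radius $\exp(-CT2^T)$ for all $T\geq 2$, and so*
$$\log_2\log\frac1{\operatorname{diam}\Theta_T^H}=T+O(\sqrt T).$$

To leading exponential order, the number of identified digits thus equals $2^T$, the number of generalized moments in DGKR's representation.

## 4 Conclusion

Under the conditions above, infinite memory generically removes every moment equality and leaves each lag coefficient partially identified. The inequalities from the truncated moment problem nevertheless confine the coefficients to doubly exponentially small intervals.

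These are population results, and we have not studied estimation. We have also not covered time-varying covariates, or unobserved initial histories that differ across individuals. We do not know whether the exponent in Theorem 3.3 is attained when $\delta_0\ge1/2$, or when the lag coefficients are free.

## Appendix: Proofs

### S.1 Preliminary Results

The symbols $C$ and $c$ denote positive constants that do not depend on $T$, on histories, or on the alternative $(\beta,Q)$. We write $X\asymp Y$ for $cY\le X\le CY$. For bounded $z,z'$, uniformly in $\alpha$,
$$\Lambda(\alpha+z)\asymp\Lambda(\alpha+z'),\qquad1-\Lambda(\alpha+z)\asymp1-\Lambda(\alpha+z').\tag{S.1}$$
Set $\Lambda_h(\alpha)=\Lambda(\alpha+z_h)$, $\nu_h(d\alpha)=f(h\mid\alpha)Q(d\alpha)$, and
$$n_h(\zeta)=\int\Lambda(\alpha+\zeta)\,d\nu_h.$$
On the strip $|\operatorname{Im}\zeta|\le\pi/2$ we have $|\Lambda(\alpha+\zeta)|\le1$, so $n_h$ is analytic there and bounded by $\nu_h(\mathbb R)$. By additivity and (2.1),
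$$n_h=n_{h0}+n_{h1},\qquad e^{z_h-\zeta}n_{h0}+n_{h1}=\nu_{h1}(\mathbb R).\tag{S.2}$$

For the rest of this subsection, $(\beta,Q)$ rationalizes the data. Define $v=\beta-\beta^0$, $d_h=z_h-z_h^0$, and
$$E_h=n_h-n_h^0,\qquad\rho_h(\zeta)=(e^{z_h^0-\zeta}-e^{z_h-\zeta})\,n_{h0}(\zeta).$$
On bounded subsets of the strip, $|\rho_h|\le C|d_h|p(h)$. Adding a bounded constant to every $z_h$ and translating $Q$ to compensate leaves the choice probabilities unchanged. The lemmas below also apply after such a translation.

**Lemma S.1.** *For $|h|\le T-1$,*
$$E_h=(1-e^{z_h^0-\zeta})E_{h0}+\rho_h=(1-e^{\zeta-z_h^0})E_{h1}+e^{\zeta-z_h^0}\rho_h.$$
*Let $h_0,\dots,h_m$ be successive histories along a path, with $|h_m|\le T-1$, and let $\zeta=z_{h_m}^0$. Then*
$$|E_{h_0}(\zeta)|\le C\sum_{j=0}^m|\Pi_j|\,|\rho_{h_j}(\zeta)|,\qquad\Pi_j=\prod_{i<j}\big(1-e^{\pm(z_{h_i}^0-\zeta)}\big),\tag{S.3}$$
*where the sign is $+$ if the digit following $h_i$ is $0$, and $-$ otherwise.*

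*Proof.* Subtracting (S.2) for the two models gives $e^{z_h^0-\zeta}E_{h0}+E_{h1}=\rho_h$. Combine this with $E_h=E_{h0}+E_{h1}$. To obtain (S.3), iterate along the path and note that $E_{h_m}(\zeta)=\rho_{h_m}(\zeta)$. ∎

**Lemma S.2.** *Suppose Assumption 2.1(2) holds. There is a $\kappa_0>0$ such that the following holds for all large $q$. Let $|g|+q\le T-1$, and suppose that $|d_h|\le\tau$ for all $h$ extending $g$ with $|h|\le T-1$. If $\zeta\in\mathbb C$ lies within $\delta^{q/2}$ of the true index of some history of length at least $q$, then*
$$|E_g(\zeta)|\le Cp(g)\big(C^q\tau+\exp(-e^{\kappa_0q})\big).$$

*Proof.* Let $F=E_g/(2p(g))$, so that $|F|\le1$ on the strip. Let $n=e^{\kappa_0q}$. By (S.3),
$$|F(z_{gu}^0)|\le\eta:=C^q\tau+e^{-n}\qquad\text{for all }u\in\{0,1\}^q.$$
Fix $u$, and let $D_j$ be the closed disc of radius $r_j=a\delta^j$ around $z_{gu}^0$. Choose an integer $J$ with $b\delta^J/(1-\delta^J)\le a/2$.

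If $j+mJ\le q$, varying the digits of $u$ at lags $j+J,\dots,j+mJ$ produces $M=2^m$ true indices in $D_j$. Two of them whose words first differ at lag $j+iJ$ are at least $r_j\delta^{iJ}/2$ apart. Each point has $2^{m-i}$ such neighbors, and $\sum_ii2^{m-i}\le2M$. The product of its distances to the other points is therefore at least $r_j^{M-1}(\delta^{2J}/2)^M$. Hence the Lagrange interpolant of $F$ at these points is bounded on $D_j$ by $C_1^M\eta$, for a constant $C_1\ge e$.

Fix $j_0$ with $\delta^{j_0}\le1/5$. If $D_{j-j_0}$ lies in the strip, Hermite's remainder formula gives
$$\sup_{D_j}|F|\le C_1^M\eta+\tfrac54\,2^{-M}\sup_{D_{j-j_0}}|F|.$$
Let $S_j=\log(\sup_{D_j}|F|/\eta)$, which is at most $n$. If $S=S_{j-j_0}$ exceeds a large constant $S_*$, choose $M$ as a power of two with $S/(4\log C_1)<M\le S/(2\log C_1)$. This gives $S_j\le(1-c)S$.

Starting from a fixed disc in the strip, $O(\log n)$ steps therefore bring $S_j$ below $S_*$. All steps use $j,m=O(\log n)$, so for small $\kappa_0$ and large $q$ they satisfy $j+mJ\le q/3$. Thus $|F|\le e^{S_*}\eta$ within distance $a\delta^{q/3}$ of each $z_{gu}^0$. Finally, if $u$ consists of the last $q$ digits of a history, then the true index of that history is within $C\delta^q$ of $z_{gu}^0$. ∎

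**Lemma S.3.** *Let $\Phi(\alpha)$ be a rational function of $e^\alpha$ that is bounded for real $\alpha$. Suppose its poles are among the points $e^\alpha=-e^{-z}$, for $z$ in a finite set $Z\subset\mathbb R$. For $0<r<1$, let $\Gamma$ be the boundary of the union of the discs of radius $r$ around the points of $Z$. Then*
$$\Big|\int\Phi\,d(\nu_h-\nu_h^0)\Big|\le r|Z|\,\sup_{\zeta\in\Gamma}|\Phi(i\pi-\zeta)|\,|E_h(\zeta)|.$$

*Proof.* We claim that
$$\Phi(\alpha)=\text{const}-\frac1{2\pi i}\oint_\Gamma\Phi(i\pi-\zeta)\Lambda(\alpha+\zeta)\,d\zeta.$$
For $\Phi(\alpha)=\Lambda(\alpha+z)$ this is the residue theorem, since $\Lambda(i\pi-\zeta+z)=1/(1-e^{\zeta-z})$. Differentiation in $z$ and partial fractions give the general case. Now integrate against $\nu_h-\nu_h^0$, which has total mass zero, and note that $\Gamma$ has length at most $2\pi r|Z|$. ∎

### S.2 Proof of Theorem 3.1

Since $\Theta$ is bounded, it suffices to consider large $T$. Let $(\beta,Q)$ rationalize the data.

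**Step 1: A family of histories.** Let $z^+=\sum_k\beta_k^0$. For $\varpi\in(0,1)$, the function
$$\ell_\varpi(\alpha)=\varpi\log\Lambda(\alpha+z^+)+(1-\varpi)\log(1-\Lambda(\alpha))$$
is strictly concave. Its maximizer $x(\varpi)$ is a continuous increasing bijection from $(0,1)$ to $\mathbb R$. Choose $\varpi_0$ so that $x(\varpi_0)$ is interior to the support of $Q^0$ and differs from $-(\beta_1^0+\beta_2^0)/2$. Set
$$N=\lfloor\varpi_0T\rfloor,\qquad L=\lfloor\varepsilon T\rfloor,\qquad t_1=T-3L.$$
Fix $\varepsilon>0$ small enough that two conditions hold for large $T$. First, $N\le t_1-L$. Second, for $t_1\le t\le T$, the points $x(N/t)$ lie in a fixed compact interval $K$ that is contained in the support of $Q^0$ and excludes $-(\beta_1^0+\beta_2^0)/2$.

Suppose $t_1\le|h|\le T-1$ and $h$ differs from $1^N0^{|h|-N}$ in at most three places. Because the lags decay geometrically,
$$|h|^{-1}\log f^0(h\mid\alpha)=\ell_{N/|h|}(\alpha)+O((1+|\alpha|)/T).$$
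By strict concavity, and because $K$ lies in the support, the posterior $\pi_h=\nu_h^0/p(h)$ concentrates at $x(N/|h|)$ as $T\to\infty$, uniformly over such $h$. In particular,
$$p(h0)\asymp p(h1)\asymp p(h).\tag{S.4}$$

Let $g_*=1^N0^{t_1-N}$. Let $\mathcal G$ consist of the histories $g'0^s$ of length at most $T-1$, where $g'$ is either $g_*$ or $g_*$ with one of its first $t_1-L$ digits flipped. Every member of $\mathcal G$ ends in at least $L$ zeros.

We can write $d_h=\sum_{k\le|h|}v_ky_{|h|+1-k}+b_{|h|}$, where $b_t=O(\bar\delta^t)$ comes from the initial history. Translate the alternative so that $b_{t_1}=0$, and define
$$\tau=\max_{t_1\le|h|\le T-1}|d_h|.$$
Flipping one digit of a history of length $T-1$ shows that $|v_k|\le2\tau$ for all $k<T$. It therefore suffices to bound $\tau$.

**Step 2: An identity.** Fix $g\in\mathcal G$ and a word $w$ with $|g|+|w|+2\le T$. Put $w_{|w|+1}=0$, and for $1\le s\le|w|+1$ let
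$$\xi_s=z_{g0w_{<s}}-z_{gw_{<s}},\qquad\Delta_s=d_{g0^s}-d_{g0^{s-1}}.$$
The two histories in $\xi_s$ share their last $L+s-1$ digits, so $\sum_s(|\xi_s|+|\xi_s^0|)\le C\bar\delta^L$. By linearity of the index, $\xi_s-\xi_s^0=\Delta_s$ and
$$\vartheta:=d_{g0w}-d_g=V(w)+\sum_s\Delta_s,\qquad V(w)=\sum_{k\le|w|}v_kw_{|w|+1-k}.$$
Comparing the two likelihoods period by period gives
$$\Psi:=\frac{f(g0w0\mid\alpha)}{(1-\Lambda_g)f(gw0\mid\alpha)}=\prod_se^{\xi_sw_s}\big[1-(1-e^{-\xi_s})\Lambda_{g0w_{<s}}\big].$$
Let $c_w=\exp(z_{g0w}^0-z_g^0)$. Then (2.1) gives
$$\Phi:=\frac{f(g0w1\mid\alpha)+c_wf(g0w0\mid\alpha)-c_wf(gw0\mid\alpha)}{c_wf(gw0\mid\alpha)}=\Psi\big[1+(e^\vartheta-1)\Lambda_g\big]-1.$$
For the true model, $\Phi^0=\Psi^0-1$. Since both models give the same choice probabilities,
$$\int\Phi\,d\nu_{gw0}=\int\Phi^0\,d\nu_{gw0}^0.\tag{S.5}$$

**Step 3: A preliminary bound.** For real $\alpha$, both $\Psi$ and $\Psi^0$ equal $1+O(\bar\delta^L)$. Take $g=g_*$ and $w=10^{k-1}$ with $k\le L+1$. By (S.1) and (S.4),
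$$\int\Lambda_g\,d\nu_{gw0}\asymp p(gw01)\asymp p(gw0).$$
Thus (S.5) gives $\vartheta=O(\bar\delta^L)$, and hence $v_k=O(\bar\delta^L)$. The envelope bounds the remaining lags, so
$$\tau\le CT\bar\delta^L.\tag{S.6}$$

**Step 4: Linearization.** Let $q=\lfloor\varepsilon'T\rfloor$ and $r=\delta^{q/2}/2$. We take $\varepsilon'<\varepsilon$ small enough that $T\bar\delta^L/r\to0$. Call a quantity *negligible* if, for large $T$, its absolute value is at most
$$C^qT^C\big(\bar\delta^L\tau+\exp(-e^{\kappa_0q})\big),$$
where $C$ does not depend on $\varepsilon'$.

Suppose $|gw0|+q\le T-1$. By (S.5),
$$\int(\Phi-\Phi^0)\,d\nu_{gw0}^0=-\int\Phi\,d(\nu_{gw0}-\nu_{gw0}^0).$$
Apply Lemma S.3 to the right side, with $Z=\{z_g\}\cup\{z_{g0w_{<s}}\}_s$. By (S.6), each point of $Z$ is within $r$ of the corresponding true index, so Lemma S.2 bounds $E_{gw0}$ on $\Gamma$. On $\Gamma$ we also have $|\Lambda(i\pi-\zeta+z)|\le C/r$ for $z\in Z$, and therefore $|\Phi(i\pi-\zeta)|\le CT\bar\delta^L/r$. Hence the right side, divided by $p(gw0)$, is negligible.

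For the left side, the logarithm of the $s$th factor of $\Psi$ is
$$\xi w_s+\log(1+e^{\alpha+z})-\log(1+e^{\alpha+z+\xi}),$$
evaluated at $z=z_{gw_{<s}}$ and $\xi=\xi_s$. Its derivative in $\xi$ is $w_s-\Lambda(\alpha+z+\xi)$, and its derivative in $z$ is $O(|\xi|)$. Uniformly in real $\alpha$, it follows that
$$\Phi-\Phi^0=R_w+O\big(T(\bar\delta^L+\tau)\tau\big),$$
where
$$R_w=\Lambda_g^0V(w)+\sum_s\big(w_s-\Lambda_{gw_{<s}}^0+\Lambda_g^0\big)\Delta_s.$$
Using (S.6) again, we conclude that
$$\int R_w\,d\pi_{gw0}\ \text{ is negligible whenever }g\in\mathcal G\text{ and }|gw0|+q\le T-1.\tag{S.7}$$

**Step 5: Short words.** Let $g\in\mathcal G$ with $|g|\le T-q-5$. Apply (S.7) to the words $1,01,001,10,11,010,011$. This gives seven linear forms in $(v_1,v_2,\Delta_1,\dots,\Delta_4)$.

By Step 1, their coefficients are uniformly within $o(1)$ of those obtained by setting $\alpha=x:=x(N/|g|)\in K$ and ignoring the contribution of $g$ and the initial history to the index. Put $\Lambda_*=\Lambda(x)$, and define
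$$a_i=\Lambda(x+\beta_i^0)-\Lambda_*,\qquad a_{12}=\Lambda(x+\beta_1^0+\beta_2^0)-\Lambda_*.$$
The limiting forms satisfy
$$\begin{aligned}
R_1&=\Lambda_*v_1+\Delta_1-a_1\Delta_2,&R_{01}&=\Lambda_*v_1+\Delta_2-a_1\Delta_3,\\
R_{001}&=\Lambda_*v_1+\Delta_3-a_1\Delta_4,&R_{10}&=\Lambda_*v_2+\Delta_1-a_1\Delta_2-a_2\Delta_3,
\end{aligned}$$
and, with $\chi=a_1+a_2-a_{12}$,
$$R_{11}-R_{10}-R_{01}=\chi\Delta_3,\qquad R_{011}-R_{010}-R_{001}=\chi\Delta_4.$$
Direct calculation shows that $\chi$ is a nonzero multiple of
$$(e^{\beta_1^0}-1)(e^{\beta_2^0}-1)(1-e^{2x+\beta_1^0+\beta_2^0}),$$
so $\chi\ne0$ on $K$. If all seven forms vanish, then $\Delta_3,\Delta_4,v_1,\Delta_2,\Delta_1,v_2$ vanish in that order. The limiting system is therefore injective, uniformly over the compact set $K$.

It follows that $v_1$ is negligible, and that $d_{g0}-d_g$ is negligible for every $g\in\mathcal G$ with $|g|\le T-q-5$.

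**Step 6: The final periods.** Fix $g\in\mathcal G$ with $|g|=T-q-5$, and let $g_s=g0^s$ and $D_s=d_{g_s}$. For this step only, translate the alternative so that $D_0=0$. This at most doubles $\tau$. By Step 5, $D_1$ is negligible.

Let $\zeta_s=z_{g_s1}^0=\beta_1^0+O(\delta^L)$, and note that $z_{g_s}^0=O(\delta^L)$. Lemma S.2 bounds $E_g$ on the disc of radius $r$ around $\beta_1^0$. On that disc $|1-e^{z_{g_s}^0-\zeta}|\ge c$, because $\beta_1^0\ne0$. Solving the first recursion in Lemma S.1 forward, and using $p(g)\le C^qp(g_s)$ from (S.4), gives on the disc
$$|E_{g_s}|\le C^qp(g_s)\big(\tau+\exp(-e^{\kappa_0q})\big),\qquad s\le q+2.$$
By Cauchy's estimate, $|E_{g_s}(\zeta_s)-E_{g_s}(\zeta_{s+1})|/p(g_s)$ is negligible.

Now expand $E_{g_s}(\zeta_s)$ along the path to $g_s1$, and $E_{g_s}(\zeta_{s+1})$ along the path to $g_s01$. The coefficient on $\rho_{g_s01}(\zeta_{s+1})$ in the second expansion is bounded away from zero. By (S.1), Jensen's inequality and (S.4),
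$$n_{g_s010}(\zeta_{s+1})\ge c\int\Lambda(\alpha)^2(1-\Lambda(\alpha))^2\,d\nu_{g_s}\ge c\,\frac{p(g_s01)^2}{p(g_s)}\ge c\,p(g_s).$$
Thus $|\rho_{g_s01}(\zeta_{s+1})|\ge c|d_{g_s01}|p(g_s)$. Since $d_{g_s1}=D_{s+1}+v_1$ and $d_{g_s01}=D_{s+2}+v_1$, comparing the two expansions gives
$$|D_{s+2}|\le C(|D_s|+|D_{s+1}|)+\text{negligible},\qquad0\le s\le q+2.$$
Iteration costs a factor $C^q$, so every $D_s$ is negligible. Hence $d_{g0}-d_g$ is negligible for all $g\in\mathcal G$ with $|g|\le T-2$.

**Step 7: Conclusion.** Apply (S.7) with $g=g_*$ and $w=10^{k-1}$, for $k\le L+1$. Every $\Delta_s$ is negligible, and $\int\Lambda_g^0\,d\pi_{gw0}\ge c$. So $v_k$ is negligible for $k\le L+1$.

Next, let $g=g_*0^s$ have length $t\le T-2$, and flip its $i$th digit, where $i\le t_1-L$. This changes $d_{g0}-d_g$ by $\pm(v_{t+2-i}-v_{t+1-i})$. Varying $t$ and $i$ shows that $v_{k+1}-v_k$ is negligible for $L+1\le k\le T-2$. Thus $v_k$ is negligible for all $k<T$.

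Finally, $d_{g_*0^s}-d_{g_*}$ is negligible for all $s$, and $b_{t_1}=0$. So $b_t$ is negligible for $t_1\le t\le T-1$. It follows that $\tau$ itself is negligible:
$$\tau\le C^qT^C\big(\bar\delta^L\tau+\exp(-e^{\kappa_0q})\big).$$
Choose $\varepsilon'$ small enough that $C^qT^C\bar\delta^L\to0$. The theorem follows for any $\kappa<\kappa_0\varepsilon'$. ∎

### S.3 Proofs of Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* For any $Q$, (S.2) gives
$$n_h=(1-e^{z_h-\zeta})n_{h0}+\nu_{h1}(\mathbb R)=(1-e^{\zeta-z_h})n_{h1}+e^{\zeta-z_h}\nu_{h1}(\mathbb R).$$
Take $Q$ to be a point mass and $\zeta=z_h$, and iterate along the path from the empty history to $h$. This expresses $\Lambda_h$ as a linear combination of the functions $f(g1\mid\cdot)$, over prefixes $g$ of $h$, with coefficients bounded by $C^T$.

The span $\mathcal V$ of the $2^T$ likelihoods therefore contains $1$ and every $\Lambda_h$. If the indices are distinct, these $2^T$ functions are linearly independent, since the $\Lambda_h$ have distinct poles. They then form a basis of $\mathcal V$, which proves part 1.

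For part 2, let $\tau=\max|z_h-z_h^0|$. For large $C$, the hypothesis implies $\tau\le\gamma_T/4$, so the indices at $\beta$ are $\gamma_T/2$-separated. Define a linear functional on $\mathcal V$ by
$$\mathcal Lf(h\mid\cdot)=p(h)-\int f(h\mid\alpha)\,dQ^0,\qquad|h|=T.$$
By summation, the same formula holds for shorter histories. Thus $\mathcal L1=0$ and $|\mathcal Lf(h\mid\cdot)|\le T\tau$, which gives $|\mathcal L\Lambda_h|\le C^T\tau$.

Let $Q^0$ dominate $c_0$ times Lebesgue measure on a compact interval $I_0$. Write $\varphi\in\mathcal V$ as
$$\varphi=c_*+\sum_hc_h\Lambda_h=\frac{P(e^\alpha)}{\prod_h(1+e^{\alpha+z_h})},\qquad\deg P\le2^T-1.$$
Comparing residues gives
$$|c_h|=|P(-e^{-z_h})|\Big/\prod_{h'\ne h}|1-e^{z_{h'}-z_h}|.$$
Expanding $P$ in Legendre polynomials on the interval $\exp(I_0)$ shows that $|P(-e^{-z_h})|\le C^{2^T}\|\varphi\|_{L^1(I_0)}$. Hence
$$|\mathcal L\varphi|\le\tau\,(C/\gamma_T)^{2^T}\|\varphi\|_{L^1(I_0)}.$$
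If the constant in the statement is large enough, this is at most $c_0\|\varphi\|_{L^1(I_0)}$. By the Hahn–Banach theorem, $\mathcal L\varphi=\int_{I_0}\varphi\,\psi\,d\alpha$ for some $\psi$ with $|\psi|\le c_0$. Then $Q=Q^0+\psi1_{I_0}\,d\alpha$ is a probability measure, and $(\beta,Q)$ rationalizes the data. ∎

*Proof of Theorem 3.2.* Take two distinct histories of length at most $T-1$, each preceded by the initial history. They differ at some lag $k\le(1+\ell)T$. This is immediate if their lengths agree, and follows from aperiodicity otherwise.

Conditional on the other coefficients, the difference between their true indices is uniformly distributed on an interval of length $(b-a)\delta^k$. By a union bound,
$$\Pr(\gamma_T<\eta)\le\frac{2\cdot4^T\eta}{(b-a)\delta^{(1+\ell)T}}.$$
By the Borel–Cantelli lemma, almost surely there is a $C$ with $\gamma_T\ge e^{-CT}$ for all $T\ge2$. Both claims now follow from Proposition 3.1. The cube lies in $\Theta$ because $b(\bar\delta^k-\delta^k)\ge e^{-CT}$ for $k<T$. ∎

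### S.4 Proof of Theorem 3.3

For the lower bound, suppose two sequences of past choices first differ at lag $k$. Their true indices then differ by at least $|\lambda_0|\delta_0^{k-1}(1-2\delta_0)/(1-\delta_0)$. As in the previous proof, $k\le(1+\ell)T$, so $\gamma_T\ge e^{-CT}$. The indices are uniformly Lipschitz in $\theta$, so Proposition 3.1 gives the required ball.

For the upper bound, let $(\theta,Q)$ rationalize the data, and suppose $t=\|\theta-\theta_0\|>0$. Since $\lambda_0\ne0$, we have $|v_1|+|v_2|\asymp t$ and $|d_h|\le Ct$. Let $I$ be the interval between $0$ and $\lambda_0/(1-\delta_0)$. It contains every true index, and we denote its length by $R$.

Put $\omega_h=\min\{p(h0),p(h1)\}$ and $\bar n_h=p(h)-n_h$. For $\zeta\in I$, (S.1) and (S.2) give
$$n_h\asymp n_h^0\asymp p(h1),\qquad\bar n_h\asymp\bar n_h^0\asymp p(h0),\qquad e^{z_h-\zeta}n_{h0}=\bar n_{h1}.\tag{S.8}$$

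**Step 1: The functions $E_w$ cannot all be small at one point.** We claim that for every $K$ there is a $k$ with the following property. If $T>k$ and $\zeta\in I$, then $|E_w(\zeta)|>Kt\omega_w$ for some $w$ with $|w|\le k$.

Suppose this fails at $\zeta$. Let $A_h=n_h/n_h^0$ and $B_h=\bar n_h/\bar n_h^0$, evaluated at $\zeta$. By (S.8), for $|h|\le k$ these ratios lie in $[c,C]$ and are within $CKt$ of one. Also, $e^{d_h}=B_{h1}/A_{h0}$.

The sequence $A_h$ is a martingale under the weights $n_h^0$, and $B_h$ is a martingale under the weights $\bar n_h^0$. Orthogonality of increments gives
$$\sum_{|h|<k}\sum_{y=0}^1\Big[n_{hy}^0(A_{hy}-A_h)^2+\bar n_{hy}^0(B_{hy}-B_h)^2\Big]\le CK^2t^2.$$
Choose a compact interval with $Q^0$-probability at least $1/2$, and let $\mu(h)$ be the mass that $\nu_h^0$ assigns to it. Then $n_{hy}^0$, $\bar n_{hy}^0$ and $\mu(hy)$ are all at least $c\mu(h)$.

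Let $J_h=\max_y(|A_{hy}-A_h|+|B_{hy}-B_h|)$. The formula for $e^{d_h}$ implies $|d_{hy}-d_h|\le C(J_h+J_{hy})$. Therefore
$$\sum_{|h|\le k-2}\sum_y\mu(hy)(d_{hy}-d_h)^2\le CK^2t^2.$$
On the other hand, for $|h|\ge1$,
$$d_{hy}-d_h=v_1y+(v_2-v_1)y_{|h|}+(\text{terms in earlier digits}).$$
Summing over the last two digits shows that each length $1\le|h|\le k-2$ contributes at least $c(v_1^2+(v_2-v_1)^2)\ge ct^2$. This is a contradiction once $k$ is large.

**Step 2: Each $E_w$ is small at many points.** Let $L=\lceil C_2\sqrt T\rceil$ and $n=T-1-k-2L$, where $C_2$ is chosen below. For $|w|\le k$ and $u\in\{0,1\}^n$, consider the history
$$h=w\,0^{k+L-|w|}\,u\,0^L,$$
which has length $T-1$. We apply (S.3) to the path from $w$ to $h$, with $\zeta=z_h^0$.

For each $g$ on this path, (S.8) gives $n_{g0}\le n_w\le Cp(w1)$ and $n_{g0}\le C\bar n_{g1}\le C\bar n_w\le Cp(w0)$. Hence $|\rho_g|\le Ct\omega_w$.

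The path starts and ends with at least $L$ zeros. For $0\le i<L$, the $i$th factor in $\Pi_j$ is therefore at most $Re^R\delta_0^i$ in absolute value. Every factor is at most $e^R$ in absolute value. Thus
$$\sum_j|\Pi_j|\le\sum_{j\ge0}(Re^R)^j\delta_0^{j(j-1)/2}+T(Re^R)^L\delta_0^{L(L-1)/2}e^{RT}.$$
For large $C_2$, the right side is bounded uniformly in $T$. There is consequently a constant $K_0$, not depending on $k$, such that
$$|E_w(z_h^0)|\le K_0t\omega_w.$$
For a fixed $u$ and every $w$, the index $z_h^0$ lies in a translate $I_u\subset I$ of $\delta_0^{n+L}I$ that depends only on $u$. These $2^n$ intervals are disjoint because $\delta_0<1/2$.

**Step 3: Counting zeros.** Take $k$ from Step 1 with $K=2K_0$. In each $I_u$ there is a point at which $|E_w|>2K_0t\omega_w$ for some $w$ with $|w|\le k$. By Step 2, $I_u$ also contains a point at which $|E_w|\le K_0t\omega_w$.

So for a suitable sign, the function $F=E_w\mp K_0t\omega_w$ vanishes somewhere in $I_u$, and elsewhere in $I_u$ has modulus at least $K_0t\omega_w$. There are fewer than $2^{k+2}$ such functions. One of them therefore has at least $2^{n-k-2}$ distinct zeros $\zeta_j$ in $I$.

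This function is bounded by $3$ on the strip $|\operatorname{Im}\zeta|<\pi/2$, whose Blaschke factors are $\tanh((\zeta-\zeta_j)/2)$. Dividing out these factors and applying the Schwarz lemma gives
$$K_0t\omega_w\le\sup_I|F|\le3\tanh(R/2)^{2^{n-k-2}}.$$
Since $k$ is fixed, $\omega_w\ge c$. Since $n=T-O(\sqrt T)$, the upper bound follows for large $T$. Enlarging $C$ covers the remaining values of $T$. ∎
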